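\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof:}\ }
\def\qed{\hfill $\Box$\medskip}
\def\step#1#2{\vspace{2mm}\noindent{\bf Step #1:} {\it #2}\vspace{2mm}\par}
\def\ga{\gamma}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\ra{\rightarrow}
\def\EE{\mathbb{E}}

\begin{document}

\title{\bf Hierarchical Fleming--Viot Equilibria and Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical Dirichlet process describes interacting Fleming--Viot processes on the hierarchical group of order $N$ in the mean-field limit $N\ra\infty$. We determine the large deviations of the block averages in the equilibrium of the interacting system itself. The order $N\geq 2$ and the transient migration rates are arbitrary, and all parameters may vary with the block. The rate is a convex variational problem with a renormalized resampling rate. We then give a necessary and sufficient condition for this rate to agree asymptotically with the sum of relative entropies associated with the hierarchical Dirichlet process: the largest share of the variance carried by one level, divided by $N$, must tend to zero. For fixed $N$ and polynomially growing migration coefficients, the rate function is half the squared Fisher--Rao distance. For geometrically growing coefficients a new rate function appears, which differs from the sum of entropies at every finite $N$.

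\vspace*{.125in}\noindent{\bf Key words:} hierarchical Dirichlet process, interacting Fleming--Viot processes, hierarchical group, mean-field limit, large deviations, relative entropy.

\vspace*{.125in}\noindent{\bf MSC2020-Mathematics Subject Classifications:} Primary: 60F10; Secondary: 60G57, 60K35, 92D25.
\end{abstract}

\section{Introduction}

The {\it Dirichlet process} \cite{Fer73} is the standard prior on probability measures. It is also the equilibrium type distribution of a colony that undergoes resampling and receives immigrants from a fixed source $\nu_0$. When its concentration parameter $\alpha$ is large, the chance of finding it near $\mu$ is roughly $\exp\{-\alpha H(\nu_0|\mu)\}$, where $H$ is the relative entropy (\cite{LS87}, \cite{DF01}).

In the {\it hierarchical Dirichlet process} (HDP) of \cite{TJBB06}, the source is another Dirichlet process. Feng \cite{Feng23} showed that with two large concentration parameters the exponent becomes $\inf_\nu\{\alpha H(\nu_0|\nu)+\beta H(\nu|\mu)\}$, and indicated that each further level adds a further entropy. Later work has treated Gaussian fluctuations \cite{FP24} and the number of clusters in a sample (\cite{FFP25}, \cite{Yao26}). In all these results the levels are generated one after another, from the top down.

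Part of the motivation in \cite{Feng23} is the interplay of scales in spatial systems such as the {\it interacting Fleming--Viot processes} of Dawson, Greven and Vaillancourt \cite{DGV95}. There $N$ colonies form a block, $N$ blocks form a larger block, and so on, with migration at every level. As $N\ra\infty$ the time scales of the levels separate. The averages over nested blocks then become a Markov chain with Dirichlet steps, that is, an HDP with infinitely many levels (see \cite{Har17} for a related island model). For finite $N$ this description is lost, since each level acts back on those above it. The dichotomy between coexistence and clustering is known for finite $N$, as are results on cluster growth (\cite{Sh80}, \cite{DGV95}, \cite{FG94}, \cite{GHKK14}). We know of no large deviation principle for the equilibrium. It is therefore natural to ask what the large deviations of the actual population are, and whether the sum of entropies describes them.

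We answer both questions. Theorem~\ref{ldp} identifies the large deviations of a block average for every $N$ and all transient migration rates. It requires no self-similarity or scaling limit. Theorem~\ref{entropy} shows that the sum of entropies, with concentration parameters matched to the variances of the levels, is correct if and only if
\[
\frac1N\times(\mbox{largest share of the variance carried by one level})\ra 0.
\]
Theorem~\ref{fixed} works out the consequences at fixed $N$. For polynomial migration coefficients the mean-field prediction is right already at $N=2$, and the rate function has a closed form. For geometric coefficients it is wrong at every finite $N$.

Several ingredients come from earlier work. The action functional is a spatial version of the one in \cite{DF01}, whose quasi-potential was studied for one colony in \cite{FX02}. The renormalized resampling rate is familiar from the finite systems scheme \cite{CGS95}, and the Fisher--Rao geometry of a single Fleming--Viot process from \cite{Sch97}. Combining a local replacement with a change of drift is the method of \cite{KOV89}. For the related lattice voter model, orders of decay for occupation times were found in \cite{BCG88} and \cite{MM09}. The particular difficulty here is that unboundedly many time scales can contribute to one deviation. Our estimates therefore have to hold on an infinite time interval, uniformly in the migration rates.

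Section 2 introduces the model, the limiting procedure and the two rate functionals. Section 3 contains the law of large numbers, the large deviations, and the comparison with relative entropy.

\section{Preliminaries}

Take $E=[0,1]$ as type space. The set $M_1(E)$ of probability measures on $E$ is compact in the weak topology, and $\rho$ denotes a compatible metric. Fix $\nu_0\in M_1(E)$ with full support. We write $H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $H(\nu|\mu)=\infty$ otherwise.

For $N\geq2$, the {\it hierarchical group} is $\Omega_N=\bigoplus_{i\geq0}\mathbb{Z}/N\mathbb{Z}$. The subgroup $B_j=\{x:x_i=0\mbox{ for }i\geq j\}$ has $N^j$ elements, and its cosets are called $j$-blocks. Let $\Pi_j$ be the operator that averages a function over each $j$-block. Given $c_j>0$ with $\sum_jc_jN^{-j}<\infty$, migration has generator
\[
A=\sum_{j\geq0}c_jN^{-j}(\Pi_{j+1}-\mathrm{Id})=-\sum_{j\geq0}\theta_j(\Pi_j-\Pi_{j+1}),\qquad \theta_j=\sum_{l\geq j}c_lN^{-l}.
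\]
Its semigroup $P_t$ has a symmetric kernel $p_t(y-x)$. Set
\[
w_j=N^{-j}1_{B_j},\qquad \psi_j=w_j-w_{j+1},\qquad d_j=(N-1)N^{-j-1}.
\]
The function $\psi_j$ equals $d_j$ on $B_j$, equals $-d_j/(N-1)$ on $B_{j+1}\setminus B_j$, and vanishes elsewhere. These functions are orthogonal in $\ell^2(\Omega_N)$, and
\begin{equation}\label{spec}
\|\psi_j\|_2^2=d_j,\qquad P_t\psi_j=e^{-\theta_jt}\psi_j,\qquad w_k=\sum_{j\geq k}\psi_j .
\end{equation}
We always assume transience:
\[
g=\int_0^\infty p_t(0)\,dt=\sum_{j\geq0}d_j/\theta_j<\infty .
\]
This holds, for example, if $\sum_j1/c_j<\infty$.

The interacting Fleming--Viot process with resampling rate $\ga>0$ assigns a measure $X_t(x)\in M_1(E)$ to each colony $x\in\Omega_N$. Let $E_1,\ldots,E_m$ be a partition of $E$ into intervals of positive length. Put $\pi(\mu)=(\mu(E_1),\ldots,\mu(E_m))$ and $p=\pi(\nu_0)$. The vectors $\pi(X_t(x))$, which we also denote by $X_t(x)$, lie in the simplex $\triangle_m$ of probability vectors and satisfy
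\begin{equation}\label{sde}
dX_t(x)=AX_t(x)\,dt+dM_t(x),\qquad d\langle M(x),M(y)\rangle_t=1_{\{x=y\}}\ga D(X_t(x))\,dt.
\end{equation}
Here the $M(x)$ are continuous martingales and $D(q)=\mathrm{diag}(q)-qq^{T}$. We use the following known fact (\cite{DGV95}, and \cite{Sh80} for two types). Started from $\nu_0$ in every colony, the process converges in law to a translation invariant equilibrium, and this convergence also holds after applying $\pi$. From now on $(X_t)_{t\leq0}$ is the corresponding stationary process. We study the block averages
\[
Y_k=N^{-k}\sum_{x\in B_k}X_0(x).
\]

Define
\begin{equation}\label{param}
\ga_e=\frac{\ga}{1+\ga g/2},\qquad \alpha_j=\frac{2\theta_j}{\ga_ed_j},\qquad v_k=\Big(\sum_{j\geq k}\frac1{\alpha_j}\Big)^{-1}.
\end{equation}
Note that $\sum_{j\geq0}1/\alpha_j=\ga_eg/2<1$. Theorem~\ref{lln} will show that $\alpha_j$ is the natural concentration parameter of level $j$.

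All limits are taken along a sequence of choices of $N,(c_j),\ga$ and $k$. We suppress its index and write $Y=Y_k$, $v=v_k$. The limiting procedure is as follows: there are levels $0\leq k'\leq k$ such that
\begin{equation}\label{assump}
\ga/\ga_e\ \mbox{ is bounded},\qquad v_{k'}\ra\infty,\qquad 1_{\{k'\geq1\}}\,v\,N^{k'-k}\ra0 .
\end{equation}
In particular $v\ra\infty$. This covers two main situations.
\begin{itemize}
\item {\it Any fixed system, with $k\ra\infty$.} Here $v_kN^{-k}\leq\alpha_kN^{-k}\leq4\theta_k/\ga_e\ra0$, so one can let $k'$ grow slowly.
\item {\it Weak resampling, $\ga g\ra0$, with $N$, $(c_j)$ and $k$ varying freely.} Here one takes $k'=0$.
\end{itemize}

The HDP with parameters $\alpha_j$, $j\geq k$, suggests the rate functional
\begin{equation}\label{J}
J(\mu)=\inf\Big\{\sum_{j\geq k}\alpha_jH(\mu_{j+1}|\mu_j):\ \mu_k=\mu,\ \mu_j\ra\nu_0\mbox{ in total variation}\Big\}.
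\end{equation}
The second functional is dynamical. A {\it control} is a measurable family $h_t(x)$, $t\leq0$, $x\in\Omega_N$, of signed measures on $E$ with total mass zero, such that $\int\sum_x\|h_t(x)\|_{TV}^2\,dt<\infty$ and
\[
u^h_t=\nu_0+\int_{-\infty}^tP_{t-s}h_s\,ds
\]
takes values in $M_1(E)$. The integral converges because $\int_0^\infty\|p_s\|_2^2ds=g/2$. Let $y(h)$ be the average of $u_0^h$ over $B_k$, and set
\begin{equation}\label{I}
\begin{split}
S(h)&=\frac1{2\ga_e}\int_{-\infty}^0\sum_x\int_E\Big(\frac{dh_t(x)}{du^h_t(x)}\Big)^2du_t^h(x)\,dt,\\
I(\mu)&=\inf\{S(h):y(h)=\mu\}.
\end{split}
\end{equation}
The inner integral is infinite when the density does not exist. Since $(a,b)\mapsto a^2/b$ is convex, so are $S$ and $I$.

Both $I$ and $J$ depend on the parameters, and $I/v$ need not converge. We say that $I$ {\it governs the large deviations of} $Y$ if, for every continuous $F$ on $M_1(E)$,
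\begin{equation}\label{laplace}
\frac1v\log\EE\big[e^{-vF(Y)}\big]+\inf_\mu\Big\{F(\mu)+\frac{I(\mu)}v\Big\}\ra0 .
\end{equation}
The same wording is used for $J$. Suppose in addition that the infimum converges to $\inf\{F+I_\infty\}$ for every $F$, with $I_\infty$ lower semicontinuous. Then \eqref{laplace} is the Laplace principle, which is equivalent to the usual large deviation principle with speed $v$ and good rate function $I_\infty$ (\cite{DE97}, Section 1.2).

Limit relations of this kind reduce to finitely many types. Let $I^\pi$ and $J^\pi$ be the functionals for the type space $\{1,\ldots,m\}$ with base distribution $p$. For $y\in\mathbb{R}^m$ put $\hat y=\sum_iy_i\nu_0(\cdot|E_i)$. Applying $\pi$ does not increase the cost of a control or of a chain $(\mu_j)$, while $y\mapsto\hat y$ preserves it. Hence
\begin{equation}\label{reduce}
I(\mu)\geq I^\pi(\pi(\mu)),\qquad I(\hat y)=I^\pi(y),
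\end{equation}
and likewise for $J$. It follows that
\[
\inf_\mu\{F(\widehat{\pi(\mu)})+I(\mu)/v\}=\inf_{y\in\triangle_m}\{F(\hat y)+I^\pi(y)/v\}.
\]
Also $F(\widehat{\pi(\mu)})\ra F(\mu)$ uniformly in $\mu$ as the mesh of the partition tends to zero. It is thus enough to prove \eqref{laplace}, or to compare the infima for $I$ and $J$, for each fixed partition.

\section{Asymptotic Results}

The proofs are written for $m$ types, with a fixed vector $p$ whose coordinates are positive. Multiplying $\ga$ and all $c_j$ by one constant is a change of time that leaves the equilibrium, the $\alpha_j$ and $I$ unchanged. {\it We use it to set $\ga_e=1$ in all proofs.}

Products and quotients of vectors are taken coordinatewise, and $a\cdot b$ is the scalar product. The symbol $\iint$ stands for $\int_{-\infty}^0\sum_x\cdots dt$, and $\|\cdot\|$ is the associated $L^2$ norm. Thus
\[
S(h)=\frac12\iint h\cdot\frac{h}{u^h}\geq\frac12\|h\|^2 .
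\]
For a summable real function $f$ on $\Omega_N$, write $\langle X_t,f\rangle=\sum_xf(x)X_t(x)$ and $\sigma(f)^2=\int_0^\infty\|P_sf\|_2^2\,ds$. By \eqref{spec}, $\sigma(w_j)^2=1/v_j$.

Constants $C$ and the symbols $O,o$ may depend on $p$, on the bound for $\ga$, and on $F$, $\ep$ when these have been fixed. They are uniform in time, colony and level.

\subsection{Law of Large Numbers}

\begin{theorem}\label{lln}
For continuous $\phi$ on $E$, the variables $\int\phi\,d(Y_j-Y_{j+1})$, $j\geq0$, are centred and uncorrelated, with variances $\mathrm{Var}_{\nu_0}(\phi)/\alpha_j$. The variable $\int\phi\,dY$ has mean $\int\phi\,d\nu_0$ and variance $\mathrm{Var}_{\nu_0}(\phi)/v$. Hence $Y\ra\nu_0$ in probability if and only if $v\ra\infty$.
\end{theorem}

\proof For the process started from $p$, variation of constants in \eqref{sde} gives $\EE|\langle X_t-p,f\rangle|^2\leq\ga\sigma(f)^2$. This bound passes to the equilibrium. Apply variation of constants to the stationary process on $[-T,t]$. Since $\sigma(P_{t+T}f)\ra0$ as $T\ra\infty$, we obtain
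\begin{equation}\label{mild}
\langle X_t-p,f\rangle=\sum_y\int_{-\infty}^tP_{t-s}f(y)\,dM_s(y).
\end{equation}
Let $\bar D=\EE[D(X_0(0))]$. By \eqref{mild}, the covariance matrix of $\langle X_0,f\rangle$ and $\langle X_0,f'\rangle$ is
\[
\ga\bar D\int_0^\infty\sum_yP_sf(y)P_sf'(y)\,ds .
\]
For $f=f'=w_0$ this reads $D(p)-\bar D=\ga\bar Dg/2$, so $\ga\bar D=\ga_eD(p)$. Taking $f,f'$ among the $\psi_j$ and $w_k$ proves the formulas for step functions $\phi$. Uniform approximation gives the general case. \qed

\subsection{Large Deviations}

\begin{theorem}\label{ldp}
Under \eqref{assump}, the functional $I$ governs the large deviations of $Y$.
\end{theorem}

\proof Fix a continuous $F$ and $\ep\in(0,1)$. For predictable $z$ with $\|z\|$ bounded, put
\[
M(z)=\sum_x\int_{-\infty}^0z_t(x)\cdot dM_t(x),\qquad \Gamma(z)=\ga\iint z\cdot D(X)z\leq\ga\|z\|^2 .
\]
By Novikov's criterion, $\exp\{M(z)-\Gamma(z)/2\}$ has mean one.

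Choose $\vartheta\in(0,1)$ with $\vartheta\ra0$ and, eventually, $\vartheta^4\geq1_{\{k'\geq1\}}vN^{k'-k}$. Define three time scales by
\begin{equation}\label{scales}
\la^{-1}=\vartheta N^k/v,\qquad\tau=\vartheta\la^{-1},\qquad\tau_0=\vartheta\tau .
\end{equation}
Since $\alpha_j>1$, we have $2\theta_j>d_j\geq N^{-j}/2$. If $k'\geq1$, then $\tau_0\geq N^{k'}/\vartheta$. Splitting the following sum at $k'$ therefore gives
\begin{equation}\label{tail}
\int_{\tau_0}^\infty p_{2s}(0)\,ds=\sum_{j\geq0}\frac{e^{-2\theta_j\tau_0}}{\alpha_j}\leq e^{-1/(2\vartheta)}+\frac1{v_{k'}}\ra0 .
\end{equation}

\step{1}{Local equilibrium.}

Let $q_t=P_\tau X_{t-\tau}$. We claim that, entry by entry,
\begin{equation}\label{local}
\begin{split}
\ga D(X_t(x))&=D(q_t(x))+M(z^{t,x})+o(1),\\
|z_s^{t,x}(y)|&\leq C\,1_{\{t-\tau<s\leq t\}}\,p_{t-s}(y-x),
\end{split}
\end{equation}
where the $o(1)$ term has a deterministic bound.

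With $e_i$ the coordinate vectors, define the bilinear map
\[
D(a,b)=\frac12\sum_{i,i'}a_ib_{i'}(e_i-e_{i'})(e_i-e_{i'})^T .
\]
Then $D(a,a)=D(a)$ on $\triangle_m$. By It\^o's formula, $D(X_s(y),X_s(y'))$ has drift
\[
(A_y+A_{y'}-\ga1_{\{y=y'\}})D(X_s(y),X_s(y')).
\]
Let $W,W'$ be independent walks with generator $A$ started at $x$, with expectation $\mathbf E$. Let $L_r$ be the time they spend together up to time $r$. The Feynman--Kac formula shows that
\[
s\mapsto\mathbf E\big[e^{-\ga L_{t-s}}D(X_s(W_{t-s}),X_s(W'_{t-s}))\big],\qquad t-\tau\leq s\leq t,
\]
is a martingale. Its integrand against $dM_s(y)$ is bounded by $Cp_{t-s}(y-x)$, and its final value is $D(X_t(x))$. It remains to show that its initial value is $\ga^{-1}D(q_t(x))+o(1)$.

By \eqref{tail}, $\mathbf E[L_\infty-L_{\tau_0}]\ra0$, so we may replace $L_\tau$ by $L_{\tau_0}$. Each jump of $W$ has a level $j$ and adds a uniform element of $B_j$. Given the levels, the displacement over a time interval is uniform on the subgroup indexed by the largest level in that interval, taken to be $0$ if there is no jump. Thus the displacement during $[0,\tau_0]$ is absorbed by that during $(\tau_0,\tau]$, unless the first interval has a strictly larger maximal level. This exception has probability at most $\tau_0/\tau$, because the jump times are uniform given the levels.

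It follows that the conditional law of $W_\tau$ given the path up to $\tau_0$ is within $\vartheta$ of $p_{\tau-\tau_0}(\cdot-x)$ in expected total variation distance. By averaging, it is within $2\vartheta$ of $p_\tau(\cdot-x)$. The same holds for $W'$. The initial value is therefore $\mathbf E[e^{-\ga L_{\tau_0}}]D(q_t(x))+o(1)$. Finally, $L_\infty$ is exponential with mean $g/2$, so $\ga\mathbf E[e^{-\ga L_\infty}]=\ga_e=1$. This proves \eqref{local}.

For deterministic real $a\in L^1\cap L^2$, the stochastic Fubini theorem and the contraction property of $P_r$ give
\begin{equation}\label{fubini}
\iint a_t(x)M(z^{t,x})=M(z)\qquad\mbox{with }\ \|z\|\leq C\tau\|a\| .
\end{equation}

\step{2}{Smoothing a control.}

Define
\[
(Rf)_t=\int_0^\infty\la e^{-\la s}P_sf_{t-s}\,ds .
\]
This is a Markov operator. Its adjoint $R^*$ with respect to $\iint$ is sub-Markov, so both are contractions on $L^2$. Let $h$ be a control with $\|h\|^2=O(v)$, and let $u=u^h$. By Fubini's theorem,
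\[
u^{Rh}=Ru,\qquad Rh=\la(u-Ru).
\]
Put $\tilde h=(1-\ep)Rh$, so that $\tilde u=u^{\tilde h}=(1-\ep)Ru+\ep p$. Then
\begin{equation}\label{smooth}
\tilde u\geq\ep p,\qquad|\tilde h|\leq C\la,\qquad\|\tilde h\|\leq\|h\|,\qquad S(\tilde h)\leq S(h),
\end{equation}
the last inequality by convexity. Moreover,
\[
|\langle u_0-(Ru)_0,w_k\rangle|=\Big|\int_0^\infty e^{-\la s}\langle h_{-s},P_sw_k\rangle ds\Big|\leq\|h\|\Big(\frac{N^{-k}}{2\la}\Big)^{1/2}=O(\vartheta^{1/2}).
\]
Hence
\begin{equation}\label{end}
|y(\tilde h)-y(h)|\leq2\ep+o(1).
\end{equation}

\step{3}{The upper bound.}

Let $K\subset\triangle_m$ be closed and convex, and suppose that $\Lambda=-\log P\{Y\in K\}$ is $O(v)$. Set $Q=P(\cdot\,|\,Y\in K)$. Jensen's inequality applied to $\exp\{M(z)-\Gamma(z)/2\}$ yields
\begin{equation}\label{ent}
\EE_Q[M(z)]\leq\Lambda+\tfrac12\EE_Q[\Gamma(z)].
\end{equation}
Optimizing over multiples of $z$, we get
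\begin{equation}\label{ent2}
|\EE_Q[M(z)]|\leq b\sqrt{2\ga\Lambda}\qquad\mbox{whenever }\|z\|\leq b .
\end{equation}
By the Riesz theorem there is an $h$ with $\|h\|^2\leq2\ga\Lambda$ such that $\EE_Q[M(\varphi)]=\iint h\cdot\varphi$ for all deterministic $\varphi\in L^2$. Its coordinates sum to zero, since those of $M$ do. By \eqref{mild}, $u=u^h$ equals $\EE_Q[X]$. Thus $h$ is a control, and $y(h)\in K$ by convexity.

Take $\zeta=\tilde h/\tilde u$ and $\varphi=R^*\zeta$. Then $|\varphi|\leq C\la$ and $\|\varphi\|^2=O(v)$. Since $\varphi^2\leq R^*(\zeta^2)$,
\begin{equation}\label{test}
\iint h\cdot\varphi=\frac{2S(\tilde h)}{1-\ep},\qquad\iint u\cdot\varphi^2\leq\iint Ru\cdot\zeta^2\leq\frac{2S(\tilde h)}{1-\ep}.
\end{equation}
From \eqref{local}, \eqref{fubini} and $\varphi\cdot D(q)\varphi\leq q\cdot\varphi^2$, we have
\[
\Gamma(\varphi)\leq\iint q\cdot\varphi^2+M(z)+o(v),\qquad\|z\|\leq C\tau\la\|\varphi\|=o(\sqrt v).
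\]
By \eqref{ent2}, $\EE_Q[M(z)]=o(v)$. Next,
\[
u_t-\EE_Q[q_t]=\int_0^\tau P_sh_{t-s}\,ds
\]
has norm at most $\tau\|h\|$. Replacing $\EE_Q[q]$ by $u$ therefore costs at most $C\tau\la\|h\|\|\varphi\|=o(v)$. Hence $\EE_Q[\Gamma(\varphi)]\leq\iint u\cdot\varphi^2+o(v)$. Inserting this and \eqref{test} into \eqref{ent} gives
\[
I(y(\tilde h))\leq S(\tilde h)\leq\Lambda+o(v).
\]
By \eqref{end}, $y(\tilde h)$ lies within $2\ep+o(1)$ of $K$.

Now cover $\triangle_m$ by finitely many closed convex sets of diameter at most $\ep$. Apply the preceding estimate to those with $\Lambda\leq2\|F\|_\infty v$. Each remaining set contributes at most $e^{-v\|F\|_\infty}$ to $\EE[e^{-vF(Y)}]$, which suffices because $\inf\{F+I/v\}\leq F(p)$. Letting $\ep\ra0$, we find that the upper limit in \eqref{laplace} is at most zero.

\step{4}{The lower bound.}

Choose a control that attains $\inf\{F+I/v\}$ up to $o(1)$. Its cost is $O(v)$. Apply $\Pi_k$ to it. Since $\Pi_k$ commutes with $P_t$, this preserves $y(h)$ and does not increase the cost. Then apply Step 2, and denote the resulting control again by $h$, with $u=u^h$.

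The function $\varphi=h/u$ is constant on $k$-blocks and satisfies
\[
|\varphi|\leq C\la,\qquad\|\varphi\|^2=O(v),\qquad D(u)\varphi=h .
\]
Define $dQ=\exp\{M(\varphi)-\Gamma(\varphi)/2\}\,dP$. By Girsanov's theorem,
\[
dM^Q=dM-\ga D(X)\varphi\,dt
\]
defines $Q$-martingales with the same brackets as $M$, and $H(Q|P)=\frac12\EE_Q[\Gamma(\varphi)]$. Since $M(z^{t,x})-M^Q(z^{t,x})=O(\tau\la)$, both \eqref{local} and \eqref{fubini} hold with $M^Q$ in place of $M$.

We show that $e(t)=\sup_x\EE_Q|q_t(x)-u_t(x)|$ is uniformly small. For a probability vector $f$ on $\Omega_N$, \eqref{mild} gives
\begin{align*}
\langle X_t-u_t,f\rangle={}&\sum_y\int_{-\infty}^tP_{t-s}f(y)\,dM^Q_s(y)\\
&+\int_{-\infty}^t\big\langle[\ga D(X_s)-D(u_s)]\varphi_s,P_{t-s}f\big\rangle\,ds .
\end{align*}
The first term has $L^2(Q)$ norm at most $C\sigma(f)$. Insert \eqref{local} into the second. By \eqref{fubini}, the resulting stochastic integral has $L^2(Q)$ norm at most $C\tau\la\sigma(f)$.

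For the other terms, note that $\Pi_kf$ is a mixture of translates of $w_k$. As $\varphi$ is constant on $k$-blocks,
\[
\sum_yP_{t-s}f(y)|\varphi_s(y)|\leq\|P_{t-s}w_k\|_2\,\|\varphi_s\|_2 .
\]
The Cauchy--Schwarz inequality in $s$, together with $\sigma(w_k)^2=1/v$, now yields
\begin{equation}\label{gron}
\EE_Q|\langle X_t-u_t,f\rangle|\leq C\sigma(f)+o(1)+C\Big(\frac1v\int_{-\infty}^t\|\varphi_s\|_2^2\,e(s)^2ds\Big)^{1/2}.
\end{equation}
Use this at time $t-\tau$ with $f=p_\tau(\cdot-x)$. Then $\sigma(f)\ra0$ by \eqref{tail}, and $|P_\tau u_{t-\tau}-u_t|\leq C\tau\la$. We obtain
\[
e(t)^2\leq o(1)+\frac Cv\int_{-\infty}^t\|\varphi_s\|_2^2\,e(s)^2ds .
\]
The function $e$ is bounded, and the kernel has total mass $C\|\varphi\|^2/v=O(1)$. Gronwall's inequality gives $\sup_{t\leq0}e(t)\ra0$.

Taking $f=w_k$ and $t=0$ in \eqref{gron}, we see that $G=\{|Y-y(h)|<\ep\}$ satisfies $Q(G)\ra1$. By \eqref{local},
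\[
H(Q|P)=\frac12\iint\varphi\cdot D(u)\varphi+o(v)=S(h)+o(v).
\]
The entropy inequality then gives
\[
\log P(G)\geq-\frac{H(Q|P)+\log2}{Q(G)}=-S(h)-o(v).
\]
In view of \eqref{smooth} and \eqref{end}, letting $\ep\ra0$ shows that the lower limit in \eqref{laplace} is at least zero. \qed

\begin{remark}
In a fixed system the noise in a colony is not small, and a formal Freidlin--Wentzell computation would put $\ga$ in \eqref{I}. The correct constant is $\ga_e$. The ratio $\ga_e/\ga$ is the probability that two lineages from one colony never coalesce. For given migration rates at level $k$ and above, the lower levels influence $I$ only through $\ga_e$.
\end{remark}

\subsection{Relative Entropy}

By Theorem~\ref{lln}, level $j$ carries the share $v/\alpha_j$ of the variance of $Y$. Set
\[
\eta=\frac1N\max_{j\geq k}\frac{v}{\alpha_j}.
\]

\begin{theorem}\label{entropy}
Along any sequence of parameters,
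\begin{equation}\label{compare}
\inf\{F+I/v\}-\inf\{F+J/v\}\ra0\qquad\mbox{for every continuous }F
\end{equation}
if and only if $\eta\ra0$. Consequently, under \eqref{assump}, the sum of relative entropies $J$ governs the large deviations of $Y$ if and only if $\eta\ra0$.
\end{theorem}

\proof The second assertion follows from the first and Theorem~\ref{ldp}. In Steps 1--3 we assume $\eta\ra0$, and fix $F$ and $\ep\in(0,1)$.

\step{1}{Splitting the cost into levels.}

Call a control {\it radial} if it is constant on $B_k$ and on each shell $B_{j+1}\setminus B_j$, $j\geq k$. Averaging over these sets is the orthogonal projection onto the closed span of the $\psi_j$, $j\geq k$. It commutes with $P_t$, preserves $y(h)$, and does not increase $S$. So only radial controls need be considered.

Let $h$ be radial, with $\|h\|^2=O(v)$ and $u=u^h\geq\ep p/2$. In this proof $u_j(t)$ and $h_j(t)$ denote averages over $B_j$. Put
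\[
\delta_j=u_j-u_{j+1},\qquad b_j=h_j-h_{j+1},\qquad{\cal E}_j=\frac1{d_j}\int_{-\infty}^0|b_j|^2dt .
\]
By \eqref{spec}, $\delta_j(t)=\int_{-\infty}^te^{-\theta_j(t-s)}b_j(s)\,ds$. The Bessel and Cauchy--Schwarz inequalities give
\begin{equation}\label{levels}
\sum_{j\geq k}{\cal E}_j\leq\|h\|^2,\qquad\sup_t|\delta_j(t)|^2\leq{\cal E}_j/\alpha_j .
\end{equation}

The difference $u_{j+1}(t)-u_{j+1}(0)$ is the integral of $h$ against the kernel $1_{\{s\leq t\}}P_{t-s}w_{j+1}-P_{-s}w_{j+1}$. The squared norm of this kernel is
\[
\sum_{l>j}d_l\,\frac{1-e^{-\theta_l|t|}}{\theta_l}\leq|t|N^{-j-1}=\frac{2\theta_j|t|}{(N-1)\alpha_j}.
\]
Therefore
\begin{equation}\label{slow}
|u_{j+1}(t)-u_{j+1}(0)|^2\leq C\eta\,\theta_j|t| .
\end{equation}
In words, a block hardly moves during the relaxation time of the level below it.

On the $j$th shell, $u$ equals $s_j=u_{j+1}-\delta_j/(N-1)$, and $h$ equals $r_j=h_{j+1}-b_j/(N-1)$. Direct computation gives, in each coordinate,
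\[
N^j\frac{h_j^2}{u_j}+N^j(N-1)\frac{r_j^2}{s_j}-N^{j+1}\frac{h_{j+1}^2}{u_{j+1}}
=\frac{u_{j+1}}{d_j\,u_js_j}\Big(b_j-\frac{\delta_jh_{j+1}}{u_{j+1}}\Big)^2 .
\]
For almost every $t$ we have $h_t\in\ell^2$, and hence $N^j|h_j(t)|^2\ra0$. So the sum of the left sides over $j\geq k$ telescopes to $\sum_xh^2/u$.

On the right side, \eqref{levels} gives $u_{j+1}/s_j=1+O(\eta^{1/2})$. Since $\int|h_{j+1}|^2dt\leq N^{-j-1}\|h\|^2$, it also gives
\[
\frac1{d_j}\int_{-\infty}^0|\delta_j|^2|h_{j+1}|^2dt\leq\frac{{\cal E}_j\|h\|^2}{(N-1)\alpha_j}\leq C\eta\,{\cal E}_j .
\]
Expanding the square and summing, we conclude that
\begin{equation}\label{split}
S(h)=\sum_{j\geq k}\frac1{2d_j}\int_{-\infty}^0b_j\cdot\frac{b_j}{u_j}\,dt+O(\eta^{1/2}v).
\end{equation}

\step{2}{From a control to a chain.}

Take a radial control that attains $\inf\{F+I/v\}$ up to $o(1)$, and multiply it by $1-\ep$. The resulting control $h$ has no larger cost, satisfies $u\geq\ep p$, and has its endpoint moved by at most $2\ep$. Set $\mu_j=u_j(0)$. Then $\mu_k=y(h)$, and $|\mu_j-p|\leq\|h\|v_j^{-1/2}\ra0$ as $j\ra\infty$.

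Fix $L>0$ and let $\bar u_j(t)=\mu_{j+1}+\delta_j(t)$. By \eqref{slow}, $\bar u_j=u_j+o(1)$ on $[-L/\theta_j,0]$, uniformly in $j$. On this interval consider $\Phi_j(t)=H(\mu_{j+1}|\bar u_j(t))$, which is at most $\delta_j\cdot(\delta_j/\bar u_j)$. The coordinates of $\delta_j'=-\theta_j\delta_j+b_j$ sum to zero, so
\[
\Phi_j'=\frac{\delta_j}{\bar u_j}\cdot(-\theta_j\delta_j+b_j)\leq-\ep\theta_j\Phi_j+\frac{1}{4(1-\ep)\theta_j}\,b_j\cdot\frac{b_j}{\bar u_j}.
\]
Integrate this inequality and multiply by $\alpha_j=2\theta_j/d_j$. Since $\alpha_j\Phi_j\leq C{\cal E}_j$ by \eqref{levels},
\[
\alpha_jH(\mu_{j+1}|\mu_j)\leq Ce^{-\ep L}{\cal E}_j+\frac{1+o(1)}{2(1-\ep)d_j}\int_{-\infty}^0b_j\cdot\frac{b_j}{u_j}\,dt,
\]
with $C$ independent of $L$. Summing over $j$ and using \eqref{split}, we get
\[
J(y(h))\leq\frac{S(h)}{1-\ep}+Ce^{-\ep L}v+o(v).
\]
Let $L\ra\infty$ and then $\ep\ra0$. This shows that the lower limit in \eqref{compare} is at least zero.

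\step{3}{From a chain to a control.}

Take a chain that attains $\inf\{F+J/v\}$ up to $o(1)$, and replace each $\mu_j$ by $(1-\ep)\mu_j+\ep p$. By convexity the cost does not increase. Put $\Delta_j=\mu_j-\mu_{j+1}$ and
\[
h_t=\sum_{j\geq k}\alpha_je^{\theta_jt}\Delta_j\psi_j .
\]
Pinsker's inequality gives $\|h\|^2=\sum_j\alpha_j|\Delta_j|^2=O(v)$. For this $h$,
\[
b_j=2\theta_je^{\theta_jt}\Delta_j,\qquad\delta_j=e^{\theta_jt}\Delta_j,\qquad u_j(t)=p+\sum_{l\geq j}e^{\theta_lt}\Delta_l .
\]
The factors $e^{\theta_lt}$ increase to $1$ with $l$. Summation by parts shows that $u_j(t)$ is a mixture of the $\mu_l$, so $u_j\geq\ep p$. Then $s_j\geq\ep p/2$ once $\eta$ is small. Thus $h$ is a radial control with $y(h)=\mu_k$, and Step 1 applies.

By \eqref{slow}, $|u_j(t)-\mu_{j+1}-e^{\theta_jt}\Delta_j|\leq C(\eta\theta_j|t|)^{1/2}$. Use this in \eqref{split} and substitute $r=e^{\theta_jt}$. We obtain
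\[
S(h)=\sum_{j\geq k}\alpha_j\int_0^1r\,\Delta_j\cdot\frac{\Delta_j}{\mu_{j+1}+r\Delta_j}\,dr+O(\eta^{1/2}v).
\]
For positive probability vectors $a$ and $a+\Delta$, integration gives
\begin{equation}\label{int}
\int_0^1r\,\Delta\cdot\frac{\Delta}{a+r\Delta}\,dr=H(a|a+\Delta).
\end{equation}
Hence $I(\mu_k)\leq\sum_j\alpha_jH(\mu_{j+1}|\mu_j)+o(v)$. Letting $\ep\ra0$ completes the proof of \eqref{compare}.

\step{4}{Necessity.}

Choose $a\in(0,1)$ with $\nu_0(\{a\})=0$ and $\nu_0([0,a))\neq1/2$, and use the partition $[0,a),[a,1]$. We identify two-type vectors with their first coordinates, so that now $p=\nu_0([0,a))$. Write $\chi=p(1-p)$.

Both $I^\pi(p+x)/v$ and $J^\pi(p+x)/v$ are infima over vectors $f$ in a Hilbert space, subject to $\langle f,f_0\rangle=x$ for a unit vector $f_0$. In both cases the cost is at least $2\|f\|^2$, and for small $\|f\|$ it equals
\begin{equation}\label{cubic}
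\frac{\|f\|^2}{2\chi}-\frac{1-2p}{2\chi^2}\,T(f,f,f)+O(\|f\|^4),
\end{equation}
where $T$ is trilinear with norm at most one. The constants depend only on $p$.

To see this for $I^\pi$, restrict to $h$ constant on $k$-blocks and take
\[
f=h/\sqrt v,\qquad f_0=\sqrt v\,P_{-t}w_k,\qquad T(f,f,f)=\iint f^2(u^h-p).
\]
Then $|u^h-p|\leq\|f\|$, and \eqref{cubic} follows by expanding $1/(u(1-u))$ around $p$. For $J^\pi$, take
\begin{gather*}
f=\big(\sqrt{\alpha_j/v}\,\Delta_j\big)_{j\geq k},\qquad f_0=\big(\sqrt{v/\alpha_j}\big)_{j\geq k},\\
T(f,f,f)=\sum_j\frac{\alpha_j}{v}\Delta_j^2\Big(\frac23\Delta_j+\sum_{l>j}\Delta_l\Big).
\end{gather*}
Then $\sum_j|\Delta_j|\leq\|f\|$, and \eqref{cubic} follows from \eqref{int}.

Only vectors with $\|f\|=O(|x|)$ matter in the infimum. Write $f=xf_0+f'$ with $f'\perp f_0$. The component $f'$ adds $\|f'\|^2/(2\chi)$ to the quadratic term and changes the cubic term by $O(x^2\|f'\|)$. So the infimum is
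\begin{equation}\label{expand}
\frac{x^2}{2\chi}-\frac{1-2p}{2\chi^2}\,T(f_0,f_0,f_0)\,x^3+O(x^4).
\end{equation}
Call the two values of $T(f_0,f_0,f_0)$ respectively $T_I$ and $T_J$. With all indices at least $k$,
\begin{align*}
\frac{T_J}{v^2}&=\frac23\sum_j\frac1{\alpha_j^2}+\sum_{j<l}\frac1{\alpha_j\alpha_l},\\
\frac{T_I}{v^2}&=\sum_{j_1,j_2,j_3}\frac{\sum_y\psi_{j_1}(y)\psi_{j_2}(y)\psi_{j_3}(y)}{2\theta_{j_3}(\theta_{j_1}+\theta_{j_2}+\theta_{j_3})}.
\end{align*}
The sum over $y$ vanishes if the smallest index occurs only once. Also
\[
\sum_y\psi_j^3=\frac{N-2}{N-1}\,d_j^2,\qquad\sum_y\psi_j^2\psi_l=d_jd_l\quad(j<l).
\]
Consequently
\[
\frac{T_I}{v^2}=\frac23\,\frac{N-2}{N-1}\sum_j\frac1{\alpha_j^2}+\sum_{j<l}\frac1{\alpha_j\alpha_l}\Big(1+\frac{3\theta_l}{2\theta_j+\theta_l}\Big).
\]
Now $2\theta_j+\theta_l\leq3\theta_j$ for $l>j$, and
\[
\sum_{l>j}\frac{\theta_l}{\alpha_l}=\frac12\sum_{l>j}d_l=\frac{\theta_j}{(N-1)\alpha_j}.
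\]
It follows that
\begin{equation}\label{gap}
T_I-T_J\geq\frac{v^2}{3(N-1)}\sum_{j\geq k}\frac1{\alpha_j^2}\geq\eta^2 .
\end{equation}

Suppose that $\eta$ is bounded away from zero along a subsequence. By \eqref{expand} and \eqref{gap}, we can fix a small $x$ with $(1-2p)x>0$, and then $\kappa>0$, such that along the subsequence
\[
J^\pi(p+x')/v\geq I^\pi(p+x)/v+\kappa\qquad\mbox{for }|x'-x|<\kappa .
\]
Let $\mu=\hat y$ with $y=(p+x,1-p-x)$. Since $\mu(\{a\})=0$, the map $\pi$ is continuous at $\mu$. By \eqref{reduce}, $J/v\geq I(\mu)/v+\kappa$ on a fixed neighbourhood of $\mu$, and $I(\mu)/v$ is bounded. For $F=L\rho(\cdot,\mu)$ with $L$ large, we get
\[
\inf\{F+J/v\}\geq I(\mu)/v+\kappa\geq\inf\{F+I/v\}+\kappa .
\]
Thus \eqref{compare} fails. \qed

\begin{remark}
Since $\eta\leq1/N$, the entropy formula holds under \eqref{assump} whenever $N\ra\infty$, however slowly. In particular, take $k=k'=0$, $\alpha_0=\beta$, and $\alpha_j=\alpha N^{(j-1)/2}$ for $j\geq1$, where $N,\alpha,\beta\ra\infty$ and $\alpha/\beta$ has a positive finite limit. Pinsker's inequality forces $\mu_2\ra\nu_0$ in any chain of cost $O(v)$. The limiting variational problem is then the two-level one of {\rm\cite{Feng23}}, obtained here for the spatial population rather than for the HDP.
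\end{remark}

We finish with a single system observed on growing blocks.

\begin{theorem}\label{fixed}
Fix $N\geq2$, $\ga>0$ and transient coefficients $(c_j)$, and let $k\ra\infty$.

{\rm(a)} The functional $J$ governs the large deviations of $Y_k$ if and only if $\alpha_k/v_k\ra\infty$. This holds in particular when $c_{j+1}/c_j\ra1$. Whenever it holds, $Y_k$ satisfies a large deviation principle with speed $v_k$ and good rate function
\[
I_*(\mu)=2\Big(\arccos\int_E\sqrt{\frac{d\mu_{ac}}{d\nu_0}}\,d\nu_0\Big)^2,
\]
where $\mu_{ac}$ is the part of $\mu$ that is absolutely continuous with respect to $\nu_0$.

{\rm(b)} Let $c_j=c^j$ with $1<c<N$. Then $I/v$ does not depend on $k$ or $\ga$, and $Y_k$ satisfies a large deviation principle with speed $v_k=c^kv_0$. The rate function $I_{N,c}$ is the lower semicontinuous envelope of $I/v$. For every $N$ it differs from
\[
J_c(\mu)=\inf\Big\{\sum_{j\geq0}\frac{c^{j+1}}{c-1}H(\mu_{j+1}|\mu_j):\mu_0=\mu,\ \|\mu_j-\nu_0\|_{TV}\ra0\Big\},
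\]
but $\inf\{F+I_{N,c}\}\ra\inf\{F+J_c\}$ as $N\ra\infty$, for every continuous $F$.
\end{theorem}

\proof (a) For $j\geq k$ we have $v_k/\alpha_j\leq v_j/\alpha_j$. So $\eta\ra0$ is equivalent to $\alpha_k/v_k\ra\infty$, and Theorem~\ref{entropy} gives the first claim. If $c_{j+1}/c_j\ra1$, then $N^j\theta_j/c_j\ra N/(N-1)$. Hence $\alpha_{j+1}/\alpha_j\ra1$ and $\alpha_k/v_k=\sum_{j\geq k}\alpha_k/\alpha_j\ra\infty$.

It remains to show that $\inf\{F+J/v\}\ra\inf\{F+I_*\}$. The integral in $I_*$ is the Hellinger affinity, which is weakly upper semicontinuous, so $I_*$ is lower semicontinuous. By the Cauchy--Schwarz inequality, $I_*$ satisfies \eqref{reduce}. We may therefore work with $m$ types.

Let $\angle(a,b)=\arccos\sum_i\sqrt{a_ib_i}$, the spherical distance between $\sqrt a$ and $\sqrt b$. Taylor expansion gives $H(a|b)=(2+o(1))\angle(a,b)^2$ as $|a-b|\ra0$, uniformly when the coordinates are bounded below.

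Consider a chain of cost $O(v)$, mixed with $p$ so that $\mu_j\geq\ep p$. Its steps satisfy $|\mu_j-\mu_{j+1}|^2\leq Cv/\alpha_j$, so they are uniformly small. By the Cauchy--Schwarz and triangle inequalities, its cost is
\[
(2+o(1))\sum_{j\geq k}\alpha_j\angle(\mu_{j+1},\mu_j)^2\geq(2+o(1))\,v\,\angle(p,\mu_k)^2 .
\]
Conversely, let $y$ have positive coordinates. Place the $\sqrt{\mu_j}$ on the great circle arc from $\sqrt y$ to $\sqrt p$, with $\angle(\mu_{j+1},\mu_j)=\angle(p,y)v/\alpha_j$. This chain has cost $(2+o(1))v\angle(p,y)^2$. Continuity of $F$ and $\angle$ gives the convergence of the infima.

(b) Here $\theta_{j+k}=(c/N)^k\theta_j$, so $\alpha_j=c^j\alpha_0$ and $v_k=c^kv_0$. Controls that are constant on $k$-blocks suffice in \eqref{I}, and they can be viewed as functions on $\Omega_N/B_k\cong\Omega_N$. Rescaling time by $(c/N)^k$ turns the problem at level $k$ into the problem at level $0$, with the cost multiplied by $N^k(c/N)^k=c^k$. Both $I$ and $v$ are proportional to $1/\ga_e$. Thus $I/v$ is independent of $k$ and $\ga$, and Theorem~\ref{ldp} gives the large deviation principle.

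Finally, $J/v=J_c$ and $\eta=(c-1)/(cN)$. Both remaining claims follow from Theorem~\ref{entropy}. \qed

\begin{remark}
The function $I_*$ is half the squared Fisher--Rao distance from $\nu_0$. It depends on none of the parameters of the system and never exceeds $2(\arccos0)^2$. For $c_j=(j+1)^a$ with $a>1$, the speed is of order $k^{a-1}$, a power of the logarithm of the block size.
\end{remark}

\begin{remark}
We have no closed form for $I_{N,c}$. Formulas \eqref{expand} and \eqref{gap} do give the direction of the mean-field error for small deviations: at finite $N$, a gain for the less frequent of two types is cheaper than $J$ predicts, and a loss is more expensive. Our results concern the weak topology. They do not give the large deviations of individual atom masses, which {\rm\cite{Feng23}} also obtains for the HDP.
\end{remark}

\end{document}
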